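# KKT conditions with unbounded multipliers and weak sharp solutions in convex-composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex-composite optimization problems in Banach spaces, allowing extended-real-valued outer functions. Zheng and Ng showed that a KKT condition with exact, uniformly bounded multipliers along the solution set implies weak sharpness. When the inner maps have $\alpha$-Hölder derivatives, we show that $\varepsilon$-multipliers of size $O(\varepsilon^{-q})$ suffice for any $0\le q<\alpha$. Without any constraint qualification, the resulting condition is equivalent to weak sharpness that is calm of order $1/(1+q)$. If the epigraphs also satisfy error bounds of order greater than $1/(1+\alpha)$ and the constraint functions are locally Lipschitz, then weak sharpness itself is equivalent to the quasi-strong KKT condition. Both equivalences are proved for general moduli under an integral condition, and both have counterexamples whenever the integral diverges.

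**Keywords** Convex-composite optimization · KKT condition · Weak sharp solution · Hölder error bound · Subsmooth set

**Mathematics Subject Classification** 90C31 · 90C46 · 49J52 · 46B20

## 1 Introduction

A minimizer $\bar x$ of a function $\phi$ on a Banach space $X$ is a local weak sharp minimum if, near $\bar x$, the excess $\phi(x)-\phi(\bar x)$ dominates a positive multiple of the distance from $x$ to the set of minimizers. For convex $\phi$, this property is determined by normal cones and subdifferentials on the solution set (see [3,4,18]). We are concerned with the nonconvex problem

$$\min \phi_0(x)\quad\text{s.t.}\quad \phi_i(x)\le 0\ \ (i=1,\dots,m),\quad x\in C. \tag{1.1}$$

Throughout, $C\subset X$ is closed and convex and $\phi_i=\psi_i\circ f_i$. Each $f_i$ is a continuously Fréchet differentiable map from $X$ to a Banach space $Y$, and each $\psi_i:Y\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. Let $\Omega$ be the feasible set, fix $\bar x\in\Omega$ with $\phi_0(\bar x)<+\infty$, and put

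$$S:=\{x\in\Omega:\phi_0(x)\le\phi_0(\bar x)\},\qquad I(u):=\{1\le i\le m:\phi_i(u)=0\}.$$

On $Z:=Y^{m+1}\times X$ define, for $\tau>0$,

$$\Psi_\tau(y_0,\dots,y_m,w):=\psi_0(y_0)+\tau\sum_{i=1}^m[\psi_i(y_i)]_++\tau d(w,C),$$

and let $F(x):=(f_0(x),\dots,f_m(x),x)$. Then $p_\tau:=\Psi_\tau\circ F$ is the $l^1$ penalty function of (1.1). As in Zheng and Ng [20], $\bar x$ is a *local weak sharp solution* if, for some $\eta,\tau>0$,

$$\eta d(x,S)\le p_\tau(x)-\phi_0(\bar x)\quad\text{for all $x$ near }\bar x. \tag{1.2}$$

Two multiplier conditions were introduced in [20]. The *quasi-strong KKT condition* asks for $\eta,r,\tau>0$ such that, for all $u\in S$ near $\bar x$,

$$\eta B_{X^*}\cap N_c(S,u)\subset rB_{X^*}\cap\partial\phi_0(u)+\sum_{i\in I(u)}rB_{X^*}\cap[0,\tau]\partial\phi_i(u)+\tau B_{X^*}\cap N(C,u). \tag{1.3}$$

The *quasi-strong KKT$^+$ condition* asks instead that

$$\begin{aligned}\eta B_{X^*}\cap N_c(S,u)\subset{}& f_0'(u)^*\big(rB_{Y^*}\cap\partial\psi_0(f_0(u))\big)\\&+\sum_{i\in I(u)}f_i'(u)^*\big(rB_{Y^*}\cap[0,\tau]\partial\psi_i(f_i(u))\big)+\tau B_{X^*}\cap N(C,u).\end{aligned} \tag{1.4}$$

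The main result of that paper [20, Theorem 4.1] is that (1.4) implies (1.2). Its converse results show that all three conditions are equivalent when $C=X$, $f_0=\dots=f_m$, $f_0'(\bar x)$ is surjective and $\phi_1,\dots,\phi_m$ are locally Lipschitz.

Later work has treated composite generalized equations [21] and error bounds for regular and lower-$C^1$ functions in finite dimensions [9,10]. Wei, Théra and Yao obtained primal and dual characterizations of error bounds for composite inequalities whose inner map is metrically regular [14] or has a surjective derivative [15]. Chain rules are available under metric subregularity [8,11]. For composite functions, these approaches rest on Lipschitz continuity of the outer function or on a linear error bound, and such assumptions produce bounded multipliers. Yet multipliers can be unbounded along a set of weak sharp solutions even for polynomial data (see the end of Sect. 4). Our aim is to determine how fast they may grow.

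By a *gauge* we mean a continuous, concave, strictly increasing function $\theta:\mathbb R_+\to\mathbb R_+$ with $\theta(0)=0$. For gauges $\omega$ and $\theta$, consider the Stieltjes integral

$$J(t):=\int_0^t\frac{\theta(\xi\omega(\xi))}{\xi\omega(\xi)}\,d\omega(\xi). \tag{1.5}$$

We call $\theta$ *admissible* for a $C^1$ map $G$ at a point $a$ if one of the following holds:

(A1) $\theta(s)=s$ for all $s$;

(A2) there are a gauge $\omega$ and $L\ge1$ such that $J(1)<+\infty$ and $\|G'(x)-G'(x')\|\le L\omega(\|x-x'\|)$ for all $x,x'$ near $a$.

When no map is specified, we mean $F$ at $\bar x$. If the $f_i'$ are $\alpha$-Hölder near $\bar x$, with $0<\alpha\le1$, then $\theta(s)=s^\gamma$ is admissible for all $\gamma\in(1/(1+\alpha),1]$.

Let $M$ be a closed set with $\bar x\in M\subset\Omega$. We say that the *$\theta$-KKT condition holds on $M$*, with constants $\eta,\tau>0$, if there exist $\kappa,\delta>0$ and a nonnegative function $\nu$ with $\lim_{s\downarrow0}\nu(s)=0$ such that

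$$\eta B_{X^*}\cap N_c(M,u)\subset F'(u)^*\Big(\frac{\kappa\theta(s)}{s}B_{Z^*}\cap\partial_{\kappa\theta(s)}\Psi_\tau(F(u))\Big)+\nu(s)B_{X^*} \tag{1.6}$$

for all $u\in M\cap B(\bar x,\delta)$ and $s\in(0,\delta)$. For $\theta(s)=s^{1/(1+q)}$, this asks for $\varepsilon$-subgradients of norm $O(\varepsilon^{-q})$ whose residual tends to zero with $\varepsilon$. No exact multiplier is required.

We call $\bar x$ a *$\theta$-calm weak sharp solution*, with constants $\eta,\tau>0$, if there exist $\kappa,\delta>0$ such that

$$\eta d(x,S)\le\Psi_\tau(F(x)+z)-\phi_0(\bar x)+\kappa\theta(\|z\|)\quad\forall x\in B(\bar x,\delta),\ \|z\|<\delta. \tag{1.7}$$

Taking $z=0$ gives (1.2).

In Sect. 3 we prove that (1.6) on $S$ is equivalent to (1.7) for every admissible $\theta$, with no constraint qualification or Lipschitz assumption. Since (1.4) implies (1.6), this weakens the hypothesis of [20, Theorem 4.1], strengthens its conclusion and supplies the converse. Moreover, $S$ need not be known beforehand: a set $M$ satisfying (1.6) coincides with $S$ near $\bar x$.

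In Sect. 4 we assume that each epigraph satisfies an error bound with an admissible gauge. We then show that (1.3) implies (1.2), and that (1.2), (1.3), (1.6) and (1.7) are equivalent if $\phi_1,\dots,\phi_m$ are locally Lipschitz. In Sect. 5 we show that the equivalences of both sections fail for every pair $(\omega,\theta)$ with $J(1)=+\infty$. Section 6 contains an application to inequalities.

The linear case (A1) is close to the works cited above, and the main contribution is the nonlinear case. Several ingredients have precedents.

- The use of $\varepsilon$-subgradients in place of a qualification condition is classical in convex analysis [7]. Asymptotic KKT conditions in Banach spaces are studied in [2].
- Yang and Meng [17] derived multipliers at a solution of a smooth program from calmness of order $p$, by a Taylor expansion in which the exponent $1/2$ already appears.
- Subsmooth sets come from [1]; see also [19].
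- Summation over scales and Takagi-type series are familiar from the theory of paraconvex functions [13].

## 2 Preliminaries

We write $B_X$ for the closed unit ball and $B(x,\delta)$ for an open ball. Products carry the sum norm. The symbols $T_c$, $N_c$ and $\hat N$ denote the Clarke tangent cone, the Clarke normal cone and the Fréchet normal cone. The symbols $\partial$ and $\hat\partial$ denote the Clarke–Rockafellar and Fréchet subdifferentials. As in [20], $0\partial\phi$ stands for the singular subdifferential, so that

$$[0,\tau]\partial\phi(x)=\{x^*:(x^*,-\lambda)\in N_c(\operatorname{epi}\phi,(x,\phi(x)))\text{ for some }\lambda\in[0,\tau]\}.$$

For a convex function $\Psi$ and $\varepsilon\ge0$, let

$$\partial_\varepsilon\Psi(y):=\{y^*:\langle y^*,y'-y\rangle\le\Psi(y')-\Psi(y)+\varepsilon\ \ \forall y'\},$$

this set being empty if $\Psi(y)=+\infty$. For a closed set $A$, $d_A:=d(\cdot,A)$ and $u\in A$, we shall use the formulas

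$$N_c(A,u)=\mathrm{cl}^{w^*}\big(\mathbb R_+\partial d_A(u)\big),\qquad \hat N(A,u)\cap B_{X^*}=\hat\partial d_A(u)\subset\partial d_A(u); \tag{2.1}$$

see [5, Proposition 2.4.2] and [12, Corollary 1.96].

A gauge $\theta$ is subadditive, $\theta(s)/s$ is nonincreasing, and $\theta(Ls)\le L\theta(s)$ for $L\ge1$. Put

$$\sigma(t):=\theta(t\omega(t))/t.$$

The integrand in (1.5) is nonincreasing and equals $\sigma(\xi)/\omega(\xi)$. Hence $\sigma(t)\le J(t)$. Also, if $t_0>0$ and $t_j$ is defined by $\omega(t_j)=2^{-j}\omega(t_0)$, then comparison on the intervals $[t_{j+1},t_j]$ gives

$$J(t_0)\le\sum_{j\ge1}\sigma(t_j)\le2J(t_0). \tag{2.2}$$

When $J(1)<+\infty$, the function $J$ is continuous and vanishes at $0$.

The first lemma is from [19]; see also [20, Lemma 2.1].

**Lemma 2.1** *Let $A$ be a nonempty closed subset of $X$, $x\notin A$ and $\gamma\in(0,1)$. Then there are $u\in A$ and a unit vector $u^*\in N_c(A,u)$ with $\gamma\|x-u\|<\min\{d(x,A),\langle u^*,x-u\rangle\}$.*

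**Lemma 2.2** *Let $\Psi:Z\to\mathbb R\cup\{+\infty\}$ be convex and finite at $y$, let $T:X\to Z$ be bounded and linear, and let $x^*\in X^*$, $s,t>0$ and $b,c\ge0$. Suppose that*

$$\Psi(y+Th+z)-\Psi(y)\ge\langle x^*,h\rangle-b\|h\|-c\quad\forall h\in tB_X,\ z\in sB_Z.$$

*Then some $y^*\in\partial_c\Psi(y)$ satisfies $\|y^*\|\le c/s$ and $\|x^*-T^*y^*\|\le b+c/t$.*

*Proof* The convex sets

$$\{(w,a):a\ge\Psi(y+w)-\Psi(y)+c\},\qquad\{(Th+z,a):h\in tB_X,\ z\in sB_Z,\ a<\langle x^*,h\rangle-b\|h\|\}$$

are disjoint. The first contains $(0,c)$ and the second contains $sB_Z\times(-\infty,0)$. They are therefore separated by a closed nonvertical hyperplane. Thus there are $y^*\in Z^*$ and $a_0\in\mathbb R$ with

$$\Psi(y+w)-\Psi(y)+c\ge\langle y^*,w\rangle+a_0,\qquad\langle y^*,Th+z\rangle+a_0\ge\langle x^*,h\rangle-b\|h\|$$

for all $w\in Z$, $h\in tB_X$ and $z\in sB_Z$. The first inequality at $w=0$ gives $a_0\le c$. The second gives

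$$a_0\ge s\|y^*\|+t\big[\|x^*-T^*y^*\|-b\big]_+\ge0.$$

All three assertions follow. □

The next lemma obtains subsmoothness from a nonlinear error bound. This is where the integral (1.5) enters.

**Lemma 2.3** *Let $G$ be a $C^1$ map between Banach spaces, $K$ a convex set, and $A$ a closed set with $G(A)\subset K$. Let $\theta$ be admissible for $G$ at $a\in A$, and suppose that for some $\kappa>0$*

$$d(x,A)\le\kappa\theta\big(d(G(x),K)\big)\quad\text{for all $x$ near }a.$$

*Then there are an open neighborhood $V$ of $a$ and a continuous function $\beta:V\times V\to\mathbb R_+$, vanishing on the diagonal, such that for all $u,v\in A\cap V$ one has $N_c(A,u)=\hat N(A,u)$ and*

$$\langle u^*,v-u\rangle\le\beta(u,v)\|u^*\|\|v-u\|\quad\forall u^*\in N_c(A,u). \tag{2.3}$$

*In case (A2) one can take $\beta(u,v)=12\kappa LJ(2\|u-v\|)$.*

*Proof* Choose $\rho>0$ such that the hypotheses hold on $B(a,5\rho)$ and, in case (A2), $12\kappa LJ(4\rho)\le1$. Let $V:=B(a,\rho)$, and let $\operatorname{osc}(u,v)$ be the diameter of $G'([u,v])$. For $u,v\in A\cap B(a,5\rho)$ and $\lambda\in[0,1]$,

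$$\|G(u+\lambda(v-u))-(1-\lambda)G(u)-\lambda G(v)\|\le\lambda\|v-u\|\operatorname{osc}(u,v).$$

Since $K$ is convex, this gives

$$d_A(u+\lambda(v-u))\le\kappa\theta\big(\lambda\|v-u\|\operatorname{osc}(u,v)\big). \tag{2.4}$$

We first show that

$$d_A(u+\lambda(v-u))\le\lambda\beta(u,v)\|v-u\|\quad\forall u,v\in A\cap V,\ \lambda\in(0,1]. \tag{2.5}$$

In case (A1), this is (2.4) with $\beta:=\kappa\operatorname{osc}$.

In case (A2), let $u\ne v$, $h_0:=v-u$ and $t_0:=2\|h_0\|$. Define $t_j$ as in (2.2), and put $\lambda_j:=t_j/t_0$, so that $\lambda_j\downarrow0$. We construct vectors $h_j$ with

$$u+\lambda_jh_j\in A,\qquad\|h_j-h_0\|\le3\kappa Lt_0\sum_{i=1}^j\sigma(t_i). \tag{2.6}$$

By (2.2), the last bound is at most $\beta(u,v)\|h_0\|\le\|h_0\|$. So (2.6) implies $\|\lambda_jh_j\|\le t_j<4\rho$.

Suppose that $h_j$ is given, and let $\lambda\in[\lambda_{j+1},\lambda_j]$. Apply (2.4) to $u$ and $u+\lambda_jh_j$ with the ratio $\lambda/\lambda_j$. We obtain

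$$d_A(u+\lambda h_j)\le\kappa L\,\theta\big(\lambda t_0\omega(t_j)\big)\le2\kappa L\lambda t_0\,\sigma(t_{j+1}). \tag{2.7}$$

The second inequality holds because $\theta(s)/s$ is nonincreasing and

$$\lambda t_0\omega(t_j)=2\lambda t_0\omega(t_{j+1})\ge t_{j+1}\omega(t_{j+1}).$$

Taking $\lambda=\lambda_{j+1}$ in (2.7), we can choose $h_{j+1}$ satisfying (2.6). For any $\lambda\in[\lambda_{j+1},\lambda_j]$, (2.6) and (2.7) also give

$$d_A(u+\lambda h_0)\le3\kappa L\lambda t_0\sum_{i=1}^{j+1}\sigma(t_i)\le\lambda\beta(u,v)\|h_0\|.$$

This proves (2.5).

Next, the Clarke directional derivative of $d_A$ at $u\in A$ satisfies

$$d_A^\circ(u;h)\le\limsup_{A\ni w\to u,\ \lambda\downarrow0}\frac{d_A(w+\lambda h)}{\lambda}.$$

To see this, replace a base point $x$ by some $w\in A$ with $\|x-w\|\le d_A(x)+\lambda^2$. For $u,v,w\in A\cap V$, (2.5) yields

$$d_A(w+\lambda(v-u))\le\lambda\beta(w,v)\|v-w\|+\lambda\|w-u\|.$$

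Consequently

$$\langle u^*,v-u\rangle\le d_A^\circ(u;v-u)\le\beta(u,v)\|v-u\|\quad\forall u^*\in\partial d_A(u). \tag{2.8}$$

Thus $\partial d_A(u)\subset\hat N(A,u)$, and by (2.1) the unit ball of $\hat N(A,u)$ is the weak$^*$ compact set $\partial d_A(u)$. By the Krein–Šmulian theorem, the convex cone $\hat N(A,u)$ is weak$^*$ closed. It therefore equals $N_c(A,u)$, again by (2.1). Now (2.3) follows from (2.8). □

A $C^1$ function need not be constant on a connected set of critical points [16]. The next lemma rules out this phenomenon in our setting.

**Lemma 2.4** *Let $M\subset X$ be closed, $\bar x\in M$ and $\eta>0$. Let $p$ be defined near $\bar x$ with values in $\mathbb R\cup\{+\infty\}$. Suppose that $p(u)$ is finite and $0\in\hat\partial p(u)$ for all $u\in M$ near $\bar x$. Suppose also that for every $\varepsilon>0$ there is $\delta>0$ such that*

$$p(x)\ge p(u)+\eta\langle u^*,x-u\rangle-\varepsilon\|x-u\| \tag{2.9}$$

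*whenever $x\in B(\bar x,\delta)$, $u\in M\cap B(\bar x,\delta)$ and $u^*\in N_c(M,u)\cap B_{X^*}$. Then $p$ is constant on $M$ near $\bar x$, and for each $\eta'\in(0,\eta)$,*

$$\eta'd(x,M)\le p(x)-p(\bar x)\quad\text{for all $x$ near }\bar x.$$

*Proof* Take $\delta$ corresponding to $\varepsilon=\eta/8$, small enough that the other hypotheses hold on $M\cap B(\bar x,\delta)$. Taking $u^*=0$ shows that $p$ is Lipschitz on this set with constant $\eta/8$. Hence, for $u,v$ in this set, (2.9) gives

$$d(v-u,T_c(M,u))=\max_{u^*\in N_c(M,u)\cap B_{X^*}}\langle u^*,v-u\rangle\le\tfrac14\|v-u\|. \tag{2.10}$$

Fix $a,v\in M\cap B(\bar x,\delta/3)$ and $\mu>0$, and consider

$$D:=\big\{w\in M:\|w-v\|\le\|a-v\|,\ \ p(w)\ge p(a)-\mu(\|a-v\|-\|w-v\|)\big\}.$$

This is a closed subset of $B(\bar x,\delta)$ containing $a$. Ekeland's principle [6] provides $w\in D$ with

$$\|w-v\|\le\|w'-v\|+\tfrac14\|w'-w\|\quad\forall w'\in D. \tag{2.11}$$

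Suppose that $l:=\|v-w\|>0$. By (2.10), there are $t_n\downarrow0$ and $h_n$ such that $w_n:=w+t_nh_n\in M$ and $\|h_n-(v-w)\|\le l/2$. For large $n$,

$$\|w_n-v\|\le l-t_nl/2,\qquad\|w_n-w\|\le3t_nl/2.$$

Since $0\in\hat\partial p(w)$, we also have $p(w_n)\ge p(w)-\mu t_nl/2$ for large $n$. Thus $w_n\in D$, which contradicts (2.11).

Therefore $v=w\in D$, that is, $p(v)\ge p(a)-\mu\|a-v\|$. Letting $\mu\downarrow0$ and exchanging $a$ and $v$, we obtain $p(a)=p(v)$.

Finally, choose $\gamma\in(1/2,1)$ and $\varepsilon>0$ with $\gamma\eta-\varepsilon\ge\eta'$. For $x\notin M$ close to $\bar x$, take $u,u^*$ from Lemma 2.1. Then $\|u-\bar x\|\le3\|x-\bar x\|$, so $p(u)=p(\bar x)$. By (2.9),

$$p(x)-p(\bar x)\ge(\gamma\eta-\varepsilon)\|x-u\|\ge\eta'd(x,M).$$

For $x\in M$ close to $\bar x$, the desired inequality follows from the constancy of $p$. □

## 3 The $\theta$-KKT condition and calm weak sharp solutions

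We begin by comparing (1.6) with (1.4).

**Proposition 3.1** *The quasi-strong KKT$^+$ condition implies the $\theta$-KKT condition on $S$ for every gauge $\theta$, with the same $\eta,\tau$ and with $\nu=0$.*

*Proof* Represent an element of $\eta B_{X^*}\cap N_c(S,u)$ as in (1.4), by multipliers $y_0^*$, $y_i^*$ $(i\in I(u))$ and $c^*\in\tau B_{X^*}\cap N(C,u)$. Put $y_i^*:=0$ for the remaining indices. By convexity,

$$\langle y_i^*,y-f_i(u)\rangle\le\tau[\psi_i(y)]_+\quad(1\le i\le m),\qquad\langle c^*,w-u\rangle\le\tau d(w,C)$$

for all $y$ and $w$. So $(y_0^*,\dots,y_m^*,c^*)$ belongs to $\partial\Psi_\tau(F(u))$ and has norm at most $\max\{r,\tau\}$. It remains to note that $\theta(s)/s\ge\theta(1)$ for $0<s\le1$. □

The following is our main result.

**Theorem 3.1** *Let $\theta$ be admissible and let $\eta,\tau>0$.*

(i) *Suppose that the $\theta$-KKT condition holds, with constants $\eta,\tau$, on a closed set $M$ with $\bar x\in M\subset\Omega$. Then $M$ and $S$ coincide near $\bar x$, and $\bar x$ is a $\theta$-calm weak sharp solution with constants $\eta',\tau$ for every $\eta'\in(0,\eta)$. In particular, $\bar x$ is a local weak sharp solution.*

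(ii) *Suppose that $\bar x$ is a $\theta$-calm weak sharp solution with constants $\eta,\tau$. Then the $\theta$-KKT condition holds on $S$ with the same constants, and $N_c(S,u)=\hat N(S,u)$ for all $u\in S$ near $\bar x$.*

*Proof* Write $R(x,u):=\|F(x)-F(u)-F'(u)(x-u)\|$. For every $b$ sufficiently close to $\bar x$,

$$\theta(R(x,u))=o(\|x-u\|)\quad\text{as }x,u\to b. \tag{3.1}$$

In case (A1) this follows from the continuity of $F'$. In case (A2) it follows from $\theta(R(x,u))\le L\sigma(\|x-u\|)\|x-u\|$ and $\sigma\le J$.

(i) We may assume that $\nu\le1$ on $(0,\delta)$, and we set $\nu(0):=0$. Since $0\in N_c(M,u)$, (1.6) shows that $p_\tau$ is finite on $M\cap B(\bar x,\delta)$. Choose $\delta_1\in(0,\delta/2)$ such that $R(x,u)<\delta/2$ for $x,u\in B(\bar x,\delta_1)$ and (3.1) holds for $b\in B(\bar x,\delta_1)$.

Let $x\in B(\bar x,\delta_1)$, $u\in M\cap B(\bar x,\delta_1)$, $u^*\in N_c(M,u)\cap B_{X^*}$ and $\|z\|<\delta_1$. Put $t:=\|x-u\|$ and $s:=R(x,u)+\|z\|$. If $s>0$, let $y^*$ be a multiplier provided by (1.6) for $\eta u^*$ and $s$. Then

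$$\begin{aligned}\Psi_\tau(F(x)+z)&\ge p_\tau(u)+\langle F'(u)^*y^*,x-u\rangle-\|y^*\|s-\kappa\theta(s)\\&\ge p_\tau(u)+\eta\langle u^*,x-u\rangle-\nu(s)t-2\kappa\theta(s).\end{aligned} \tag{3.2}$$

If $s=0$, the same final bound follows by using (1.6) with a parameter $s'>0$ and letting $s'\downarrow0$.

Define

$$\bar\nu(x,u):=\sup\{\nu(R(x,u)+\xi):0\le\xi<\delta_1,\ \theta(\xi)\le\|x-u\|\}.$$

Distinguishing the cases $\theta(\|z\|)>t$ and $\theta(\|z\|)\le t$, we find that $\nu(s)t\le\theta(\|z\|)+\bar\nu(x,u)t$. Also $\theta(s)\le\theta(R(x,u))+\theta(\|z\|)$. Thus the function

$$p(x):=\inf_{\|z\|<\delta_1}\big\{\Psi_\tau(F(x)+z)+(2\kappa+1)\theta(\|z\|)\big\}$$

satisfies

$$p_\tau(x)\ge p(x)\ge p_\tau(u)+\eta\langle u^*,x-u\rangle-\bar\nu(x,u)\|x-u\|-2\kappa\theta(R(x,u)).$$

Taking $x=u$ gives $p=p_\tau=\phi_0$ on $M\cap B(\bar x,\delta_1)$. By (3.1), the last two terms are $o(\|x-u\|)$ as $x,u\to b$, for every $b\in B(\bar x,\delta_1)$. So $p$ satisfies all the hypotheses of Lemma 2.4.

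Consequently $\phi_0=\phi_0(\bar x)$ on $M$ near $\bar x$, and

$$\eta'd(x,M)\le p(x)-\phi_0(\bar x)\quad\text{for $x$ near }\bar x. \tag{3.3}$$

The first fact gives $M\subset S$ near $\bar x$. Since $p\le\phi_0(\bar x)$ on $S$, (3.3) gives the reverse inclusion near $\bar x$. Hence $d(\cdot,M)=d(\cdot,S)$ near $\bar x$, and (3.3) yields (1.7) with $\eta'$ in place of $\eta$.

(ii) Let $K:=\{y\in Z:\Psi_\tau(y)\le\phi_0(\bar x)\}$. This set is convex and contains $F(S)$. By (1.7), $p_\tau=\phi_0(\bar x)$ on $S\cap B(\bar x,\delta)$, and

$$\eta d(x,S)\le\kappa\theta\big(d(F(x),K)\big)\quad\text{for $x$ near }\bar x.$$

Lemma 2.3 therefore applies to $A=S$. It gives the equality of the normal cones, as well as $V$ and $\beta$.

Choose $\delta_2>0$ with $B(\bar x,3\delta_2)\subset V\cap B(\bar x,\delta)$. Let $u\in S\cap B(\bar x,\delta_2)$, $u^*\in N_c(S,u)\cap B_{X^*}$ and $t\in(0,\delta_2)$. Put

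$$\bar\beta(u,t):=\sup_{\|v-u\|\le2t}\beta(u,v),\qquad\bar R(u,t):=\sup_{\|h\|\le t}R(u+h,u).$$

For $\|h\|\le t$, the distance $d(u+h,S)$ can be computed using only points $v\in S$ with $\|v-u\|\le2\|h\|$. So (2.3) implies

$$\langle u^*,h\rangle\le d(u+h,S)+2\bar\beta(u,t)\|h\|. \tag{3.4}$$

Set $L:=1$ in case (A1). Suppose that $s>0$ satisfies $\bar R(u,t)\le Ls$ and $(L+1)s<\delta$. For $\|h\|\le t$ and $\|z\|\le s$, we can write $F(u)+F'(u)h+z=F(u+h)+z'$ with $\|z'\|\le(L+1)s$. With $\kappa':=(L+1)\kappa$, (1.7) and (3.4) give

$$\Psi_\tau(F(u)+F'(u)h+z)-\Psi_\tau(F(u))\ge\eta\langle u^*,h\rangle-2\eta\bar\beta(u,t)\|h\|-\kappa'\theta(s).$$

By Lemma 2.2, there is $y^*\in\partial_{\kappa'\theta(s)}\Psi_\tau(F(u))$ such that

$$\|y^*\|\le\frac{\kappa'\theta(s)}s,\qquad\|\eta u^*-F'(u)^*y^*\|\le2\eta\bar\beta(u,t)+\frac{\kappa'\theta(s)}t. \tag{3.5}$$

In case (A2), given a small $s$, choose $t$ with $t\omega(t)=s$. Then $\bar R(u,t)\le Ls$, and the last bound in (3.5) is at most a constant multiple of $J(4t)$. This bound is independent of $u$ and $u^*$ and tends to zero with $s$. Thus (1.6) holds.

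In case (A1), fix $u,u^*$ and take $s:=\bar R(u,t)+t^2=o(t)$. The multipliers in (3.5) are bounded by $\kappa'$, and the residual tends to zero as $t\downarrow0$. A weak$^*$ cluster point $y^*$ of these multipliers satisfies

$$y^*\in\partial\Psi_\tau(F(u)),\qquad\|y^*\|\le\kappa',\qquad F'(u)^*y^*=\eta u^*.$$

Thus (1.6) holds with $\nu=0$. □

*Remark* Proposition 3.1 and Theorem 3.1(i), with $\theta(s)=s$, contain [20, Theorem 4.1]. The proof given there replaces $\phi_0(u)$ by $\phi_0(\bar x)$ for $u\in S$, although the definition of $S$ provides only an inequality. Lemma 2.4 justifies that step.

**Corollary 3.1** *Suppose that the $f_i'$ are $\alpha$-Hölder near $\bar x$, and let $0\le q<\alpha\le1$. Then $\bar x$ is a $\theta$-calm weak sharp solution for $\theta(s)=s^{1/(1+q)}$ if and only if there exist $\eta,\tau,\kappa>0$ and $\nu(\varepsilon)\to0$ $(\varepsilon\downarrow0)$ such that*

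$$\eta B_{X^*}\cap N_c(S,u)\subset F'(u)^*\big(\kappa\varepsilon^{-q}B_{Z^*}\cap\partial_\varepsilon\Psi_\tau(F(u))\big)+\nu(\varepsilon)B_{X^*}$$

*for all $u\in S$ near $\bar x$ and all small $\varepsilon>0$.*

*Proof* The gauge is admissible. Substitute $\varepsilon=\kappa\theta(s)$ in (1.6) and adjust the constants. □

## 4 Quasi-strong KKT conditions and weak sharp solutions under nonlinear error bounds

We now turn to (1.2) and (1.3), in which no perturbation appears. Put $c_0:=\phi_0(\bar x)$ and $c_i:=0$ for $i\ge1$. We call (1.1) *$\theta$-qualified* if there is $\kappa>0$ such that, for $i=0,\dots,m$,

$$d\big((x,a),\operatorname{epi}\phi_i\big)\le\kappa\theta\Big(d\big((f_i(x),a),\operatorname{epi}\psi_i\big)\Big)\quad\text{for all $(x,a)$ near }(\bar x,c_i). \tag{4.1}$$

Each function is considered separately here, and no qualification is imposed on the constraint system as a whole. For $\theta(s)=s$, (4.1) is the epigraphical subregularity condition familiar from [8,11]. It holds if $\psi_i$ is continuous at $f_i(\bar x)$. By the Lyusternik–Graves theorem, it also holds if $f_i'(\bar x)$ is surjective.

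**Theorem 4.1** *Let $\theta$ be admissible and let (1.1) be $\theta$-qualified.*

(i) *Let $M$ be closed with $\bar x\in M\subset S$. Suppose that (1.3), with $N_c(M,u)$ in place of $N_c(S,u)$, holds for all $u\in M$ near $\bar x$. Then, for each $\eta'\in(0,\eta)$, one has $\eta'd(x,M)\le p_\tau(x)-\phi_0(\bar x)$ near $\bar x$. In particular, $\bar x$ is a local weak sharp solution.*

(ii) *If $\phi_1,\dots,\phi_m$ are Lipschitz near $\bar x$, then the following are equivalent:*

 (a) *$\bar x$ is a local weak sharp solution;*

 (b) *$\bar x$ is a $\theta$-calm weak sharp solution;*

 (c) *the $\theta$-KKT condition holds on $S$;*

 (d) *the quasi-strong KKT condition holds.*

*Proof* (i) Apply Lemma 2.3 at $(\bar x,c_i)$ to $G(x,a):=(f_i(x),a)$, $K:=\operatorname{epi}\psi_i$ and $A:=\operatorname{epi}\phi_i$. Denote the resulting function by $\beta_i$.

Let $u\in M$ and $x$ be close to $\bar x$, and let $t:=\|x-u\|>0$. For $u^*\in N_c(M,u)\cap B_{X^*}$, write

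$$\eta u^*=x_0^*+\sum_{i\in I(u)}x_i^*+c^*$$

according to (1.3). Since $M\subset S$ and $\phi_0$ is lower semicontinuous, $\phi_0(u)\to c_0$ as $u\to\bar x$ in $M$.

Below, $e$ denotes a constant multiple of a value of $\beta_i$ at two points whose distance is $O(t)$. By the continuity of $\beta_i$, it tends to zero, uniformly in $u^*$, in both of the following situations: when $x,u\to\bar x$, and when $x\to u$ with $u$ fixed.

We claim that

$$\langle x_0^*,x-u\rangle\le\phi_0(x)-\phi_0(u)+et. \tag{4.2}$$

This is clear if $\phi_0(x)\ge\phi_0(u)+rt$. Otherwise, put $a:=\max\{\phi_0(x),\phi_0(u)-(r+1)t\}$. Then $(x,a)\in\operatorname{epi}\phi_0$ and $|a-\phi_0(u)|\le(r+1)t$. Applying (2.3) to the normal $(x_0^*,-1)$ at $(u,\phi_0(u))$, we get

$$-rt\le\langle x_0^*,x-u\rangle\le a-\phi_0(u)+et.$$

Once $e<1$, this forces $a=\phi_0(x)$, and (4.2) follows.

Similarly, for $i\in I(u)$,

$$\langle x_i^*,x-u\rangle\le\tau[\phi_i(x)]_++et. \tag{4.3}$$

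This is clear if $\tau[\phi_i(x)]_+\ge rt$. Otherwise, apply (2.3) to the points $(u,0)$ and $(x,[\phi_i(x)]_+)$ and to a normal $(x_i^*,-\lambda)$ with $\lambda\in[0,\tau]$.

Adding (4.2), (4.3) and $\langle c^*,x-u\rangle\le\tau d(x,C)$, we obtain

$$p_\tau(x)\ge p_\tau(u)+\eta\langle u^*,x-u\rangle-o(\|x-u\|)$$

in both situations. Lemma 2.4, applied to $p_\tau$, proves (i).

(ii) Theorem 3.1 gives (b)⇔(c), and part (i) gives (d)⇒(a). Clearly (b) implies (a).

By [20, Theorem 4.2], if (a) holds and $\phi_1,\dots,\phi_m$ are locally Lipschitz, then (1.3) holds with $\hat N(S,u)$ in place of $N_c(S,u)$. Under (b), these cones agree by Theorem 3.1(ii). Hence (b)⇒(d).

It remains to prove (a)⇒(b). Suppose that (1.2) holds but (1.7) fails for the same $\eta,\tau$. Then there are $x_n\to\bar x$ and $z_n=(z_n^0,\dots,z_n^{m+1})\to0$ such that, with $\theta_n:=\theta(\|z_n\|)$,

$$\Psi_\tau(F(x_n)+z_n)+n\theta_n<\phi_0(\bar x)+\eta d(x_n,S). \tag{4.4}$$

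By (1.2), $\theta_n>0$ for large $n$. Put

$$a_n^0:=\psi_0(f_0(x_n)+z_n^0),\qquad a_n^i:=[\psi_i(f_i(x_n)+z_n^i)]_+\quad(1\le i\le m).$$

Lower semicontinuity and (4.4) imply that $a_n^i\to c_i$ for every $i$. The distance from $(f_i(x_n),a_n^i)$ to $\operatorname{epi}\psi_i$ is at most $\|z_n\|$. So (4.1) provides points $x_n^i$ with

$$\|x_n^i-x_n\|\le2\kappa\theta_n,\qquad\phi_i(x_n^i)\le a_n^i+2\kappa\theta_n.$$

For $i\ge1$, the Lipschitz assumption gives $[\phi_i(x_n^0)]_+\le a_n^i+O(\theta_n)$. Since $\|z_n\|=O(\theta_n)$, we also have $d(x_n^0,C)\le d(x_n+z_n^{m+1},C)+O(\theta_n)$. Applying (1.2) at $x_n^0$, we conclude that

$$\phi_0(\bar x)+\eta d(x_n,S)\le p_\tau(x_n^0)+O(\theta_n)\le\Psi_\tau(F(x_n)+z_n)+O(\theta_n).$$

This contradicts (4.4) for large $n$. □

The choice $M=\{\bar x\}$ removes the surjectivity assumption from [20, Theorem 3.1(iii)].

**Corollary 4.1** *Under the assumptions of Theorem 4.1(ii), $\bar x$ is a sharp minimum of some $p_\tau$ if and only if the strong KKT condition holds:*

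$$0\in\operatorname{int}\Big(\partial\phi_0(\bar x)+\sum_{i\in I(\bar x)}\mathbb R_+\partial\phi_i(\bar x)+N(C,\bar x)\Big).$$

*Proof* By [20, Proposition 3.2], this condition is equivalent to (1.3) at $u=\bar x$, for some constants, with $X^*$ in place of $N_c(S,u)$. Sufficiency is therefore Theorem 4.1(i) with $M=\{\bar x\}$. If $\bar x$ is a sharp minimum of $p_\tau$, then it is isolated in $S$, and necessity follows from (a)⇒(d). □

*Example* The following polynomial problem is covered by our results, although (1.4) fails. Let $X=C=\mathbb R^2$, $m=0$, $\bar x=0$, $w:=x_2-x_1^2$ and

$$f_0(x):=\big(w,\ w-x_1^4,\ w(x_1^2+w^2)\big),\qquad\psi_0(y):=\begin{cases}-y_1,&y_2\le0,\ y_3\le0,\\+\infty,&\text{otherwise.}\end{cases}$$

Then $\phi_0=-w$ on its domain $\{w\le0\}$. Hence $S=\{w=0\}$, and (1.2) holds with $\eta=1$.

At $u=(a,a^2)$ with $a\ne0$, the subgradients of $\psi_0$ at $f_0(u)$ are $(-1,0,\lambda)$ with $\lambda\ge0$. Their images under $f_0'(u)^*$ are $(\lambda a^2-1)\nabla w(u)$. Representing the zero normal requires $\lambda=a^{-2}$, so no bound $r$ works in (1.4).

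For $0<w\le1$, the cases $x_1^4\le w/2$ and $x_1^4>w/2$ show that

$$\max\{w-x_1^4,\ w(x_1^2+w^2)\}\ge w^{3/2}/2.$$

Moreover, $d((x,a),\operatorname{epi}\phi_0)\le2[w]_++[-w-a]_+$. It follows that (4.1) holds with the admissible gauge $\theta(s)=s^{2/3}$. Thus all four statements of Theorem 4.1(ii) hold.

*Remark* Zheng and Ng ask at the end of [20, Sect. 4] whether $\bar x$ must be a local weak sharp solution if it is a local weak sharp minimum of $p_\tau$ for all large $\tau$. The standard exact penalty argument shows that it must. Let $\tau'<\tau$ be two such parameters. If $x$ is close to $\bar x$ and $p_\tau(x)=p_\tau(\bar x)$, then $p_\tau(x)\le p_{\tau'}(x)$. The penalty term therefore vanishes at $x$, and $x\in S$. Hence weak sharpness of $p_\tau$ gives (1.2).

## 5 Exactness of the integral condition

We now show that the requirement $J(1)<+\infty$ in (A2) cannot be relaxed for any pair of gauges.

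**Theorem 5.1** *Let $\omega,\theta$ be gauges with $J(1)=+\infty$. Each of the following occurs for some problem with $m=0$, $C=X$, $\dim X\le2$, a separable space $Y$, and $\|f_0'(x)-f_0'(x')\|\le L\omega(\|x-x'\|)$ for some $L$ and all $x,x'$.*

(i) *The function $\phi_0$ is Lipschitz and has $\bar x$ as its unique minimizer, the problem is $\theta$-qualified, and the quasi-strong KKT condition holds. However, $\bar x$ is not a local weak sharp solution.*

(ii) *Exactly one of the following is true: the $\theta$-KKT condition holds on $S$; $\bar x$ is a $\theta$-calm weak sharp solution.*

*Proof* Multiplying $\omega$ by a constant changes $J$ and $\sigma$ only by bounded factors, so we assume that $\omega(1)=1$. Define $t_j$ by $\omega(t_j)=2^{-j}$ for $j\ge0$. Concavity gives $t_{j+1}\le t_j/2$. Put

$$\rho_j:=2^{-j}t_j,\qquad\Delta_j:=\theta(\rho_j)-\theta(\rho_{j+1}).$$

By (2.2),

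$$+\infty=\sum_j\frac{\theta(\rho_j)}{t_j}=\sum_i\Delta_i\sum_{j\le i}\frac1{t_j}\le2\sum_i\frac{\Delta_i}{t_i}.$$

Since every tail of the last series diverges, we can choose $P_j\in[0,1]$, with $P_{-1}=0$, having two properties:

- the increments $a_j:=P_j-P_{j-1}$ satisfy $|a_j|\le\Delta_j/t_j$;
- beyond every index, $(P_j)$ contains arbitrarily long blocks of zeros and arbitrarily long blocks of ones.

Let $g$ be the odd function with $g'(\xi)=\min\{1,[2-2|\xi|]_+\}$, so that $|g|\le1$. Define

$$f(x):=\big(\rho_jg(x/t_j)\big)_{j\ge0},\qquad Q:=\{y\in\ell^1:|y_j|\le\rho_j\ \forall j\}.$$

Then $f:\mathbb R\to\ell^1$ is $C^1$ and takes values in the closed convex set $Q$. We claim that

$$\|f'(x)-f'(x')\|\le4\omega(|x-x'|). \tag{5.1}$$

Let $d:=|x-x'|>0$. The coordinates with $t_j\le d$ contribute at most $\sum_{t_j\le d}2^{-j}\le2\omega(d)$. For $t_j>d$, the second derivative of the $j$th coordinate is bounded by $2\omega(t_j)/t_j\le2\omega(d)/d$ and is supported in $\{t_j/2\le|x|\le t_j\}$. These supports have disjoint interiors, so the remaining coordinates contribute at most $2\omega(d)$. This proves (5.1).

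On $Q$, define the affine function $l(y):=\sum_j2^ja_jy_j$. The series converges because $2^j|a_j|\le\Delta_j/\rho_j$. For $y,y'\in Q$ with $s:=\|y-y'\|>0$,

$$|l(y)-l(y')|\le\sum_{\rho_j\ge s}\frac{\theta(\rho_j)}{\rho_j}|y_j-y_j'|+2\sum_{\rho_j<s}\Delta_j\le3\theta(s). \tag{5.2}$$

Let $H:=l\circ f$. This function is odd, continuous and constant on $[1,\infty)$. On $(t_{k+1},t_k)$,

$$H'(x)=P_{k-1}+a_kg'(x/t_k),$$

which lies between $P_{k-1}$ and $P_k$. Hence $H$ is nondecreasing and $1$-Lipschitz. It has slope $0$ on some intervals accumulating at $0$, and slope $1$ on others. In particular, $H(x)>0$ for $x>0$.

If $P_{k-1}=\dots=P_{k+n}=0$, then $H(t_k)\le t_{k+n+1}\le2^{-n-1}t_k$. Therefore

$$\liminf_{x\downarrow0}H(x)/x=0. \tag{5.3}$$

(i) Take $X=\mathbb R$, $\bar x=0$, $f_0:=f$, and $\psi_0:=|l|$ on $Q$ and $+\infty$ elsewhere. By (5.2), $\psi_0$ is lower semicontinuous. We have $\phi_0=|H|$, $S=\{0\}$ and $\partial\phi_0(0)=[-1,1]$. So (1.3) holds, whereas (1.2) fails by (5.3).

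If $(y,a')\in\operatorname{epi}\psi_0$ and $s:=\|y-f(x)\|+|a'-a|\le1$, then (5.2) gives

$$\phi_0(x)-a\le s+3\theta(s)\le\big(3+1/\theta(1)\big)\theta(s).$$

This proves (4.1).

(ii) Suppose first that $\liminf_{t\downarrow0}\sigma(t)=0$. On the Euclidean plane, take $\bar x=0$ and $f_0(x):=(f(x_1),x_2)$. Let $\psi_0(y,w):=|w-l(y)|$ for $y\in Q$ and $+\infty$ otherwise. Then $S$ is the graph of $H$. By (5.2),

$$d(x,S)\le\phi_0(x)\le\psi_0(f_0(x)+z)+3\theta(\|z\|)+\|z\|,$$

so $0$ is a $\theta$-calm weak sharp solution.

The set $S$ contains segments of slopes $0$ and $1$ accumulating at $0$. Hence $T_c(S,0)=\{0\}$ and $N_c(S,0)=\mathbb R^2$. Assume that (1.6) holds on $S$. Inequality (3.2) was derived without admissibility. Apply it with $u=0$, $z=0$, a point $x\in S$ of small norm $t$, and $u^*=x/t$. Together with (5.1), it gives

$$\eta\le\nu(R(x,0))+8\kappa\sigma(t).$$

This is impossible, since $S$ contains points of every norm and $\liminf_{t\downarrow0}\sigma(t)=0$.

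In the remaining case, $\sigma(t)\ge c>0$ for all small $t$. Take $X=\mathbb R$, $\bar x=0$, and

$$k(x):=\int_0^{|x|}\omega(\xi)\,d\xi,\qquad f_0(x):=(x,k(x)),\qquad\psi_0(a,b):=\begin{cases}b,&b\ge k(a),\\+\infty,&\text{otherwise.}\end{cases}$$

The derivative $f_0'$ has modulus $2\omega$. We have $\phi_0(x)=k(x)=o(|x|)$ and $S=\{0\}$, so even (1.2) fails.

Given a small $s$, choose $t$ with $t\omega(t)=s$; then $t\le\theta(s)/c$. For $u^*\in[-1,1]$, put $y^*:=(u^*,-2/\omega(t))$. Concavity of $\omega$ gives $k(a)\ge|a|\omega(|a|)/2$. Hence, whenever $b\ge k(a)$,

$$\langle y^*,(a,b)\rangle-\psi_0(a,b)\le|a|-2k(a)/\omega(t)\le t.$$

Thus $y^*\in\partial_t\psi_0(0)$, $\|y^*\|=2t/s$ and $f_0'(0)^*y^*=u^*$. So (1.6) holds with $\eta=1$, $\kappa=2/c$ and $\nu=0$. □

*Remark* For $\omega(t)=t^\alpha$ and $\theta(s)=s^{1/(1+\alpha)}$, one has $\sigma\equiv1$. The last example therefore shows that the sufficiency part of Corollary 3.1 fails at $q=\alpha$. The test is finer than the Hölder scale. For $\omega(t)=t$ and a gauge equal to $\sqrt s\,|\log s|^{-b}$ near $0$, the integral is finite exactly when $b>1$.

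## 6 Application to metric regularity for convex-composite inequalities

Let $\phi=\psi\circ f$, with $f$ and $\psi$ as in Sect. 1, and let $\bar x\in S:=\{x:\phi(x)\le0\}$. In the terminology of [20], the inequality $\phi(x)\le0$ is *metrically regular* at $\bar x$ if $\eta d(x,S)\le[\phi(x)]_+$ near $\bar x$ for some $\eta>0$. It satisfies the *strong BCQ* around $\bar x$ if, for some $\tau>0$,

$$N_c(S,u)\cap B_{X^*}\subset[0,\tau]\partial\phi(u)\quad\text{for all $u\in S$ near }\bar x.$$

These two properties are shown to be equivalent in [20, Theorem 5.1] when $\psi$ is continuous and $f'(\bar x)$ is surjective. The following result needs neither assumption.

**Theorem 6.1** *Let $\phi$ be Lipschitz near $\bar x$ and let $\theta$ be admissible for $f$ at $\bar x$. Suppose that, for some $\kappa>0$,*

$$\phi(x)\le\psi(f(x)+z)+\kappa\theta(\|z\|)\quad\text{for all $(x,z)$ near }(\bar x,0). \tag{6.1}$$

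*Then the inequality $\phi(x)\le0$ is metrically regular at $\bar x$ if and only if it satisfies the strong BCQ around $\bar x$.*

*Proof* Consider (1.1) with $C=X$, $m=1$, $f_0=0$, $\psi_0=0$ and $\phi_1=\phi$. As in the proof of Theorem 5.1(i), (6.1) implies (4.1). Condition (1.2) is metric regularity.

Points $u$ near $\bar x$ with $\phi(u)<0$ are interior to $S$, and both (1.3) and the strong BCQ hold trivially there. At the other points of $S$ near $\bar x$, (1.3) is the strong BCQ after rescaling. The conclusion follows from Theorem 4.1(ii). □

For example, if $f'$ is locally Lipschitz, the Lipschitz function $\phi$ need only satisfy (6.1) with $\theta(s)=s^\gamma$ for some $\gamma\in(1/2,1]$.
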